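\documentclass[a4paper,english]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}

\allowdisplaybreaks

\title{The Sharp Constant for Sketching the Operator Norm,\\ and Tight Bounds for Ky Fan Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given $\alpha>1$, we ask for the least $k$ for which there are a random linear map $S:\R^{n\times d}\to\R^k$ and an estimator $f$ such that every $n\times d$ matrix $A$ satisfies
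\[
\Pr_S\big[\,\|A\|_{op}\le f(S(A),S)\le \alpha\|A\|_{op}\,\big]\ge 2/3 .
\]
Li and Woodruff (RANDOM, 2016) determined $k$ up to a constant factor. We determine it up to a factor $1+o(1)$ for tall matrices: if $\alpha=d^{o(1)}$ and $n\gg d/\min\{\alpha-1,1\}^2$, then
\[
k=(1+o(1))\,\frac{d^2}{(\alpha^2-1)^2}.
\]
Thus a $(1\pm\epsilon)$-approximation takes $(1+o(1))(1-\epsilon)^4d^2/(16\epsilon^2)$ measurements. Both the lower and the upper bound are new. The earlier lower bound hides rank-one spikes of strengths $s_1,\dots,s_r$ from $c/\|s\|_2^4$ measurements. By adding a weak low-rank mask to the noise, we hide them from $(1-o(1))/\|s\|_\infty^4$ measurements, which is optimal. The same theorem improves the lower bound for the Ky Fan $r$-norm of an $n\times n$ matrix from $\Omega(n^2/r^2)$, for $r=O(\sqrt n)$, to the tight $\Omega(n^2)$, for all $r\le n^{1-\Omega(1)}$. Finally, we give the optimal dependence on the failure probability for the operator norm.
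\end{abstract}

\section{Introduction}\label{sec:intro}

How many linear measurements of a matrix are needed to estimate its norm? This question has been studied for more than a decade \cite{AN13,LNW14,W14,LW16,Y26}, and for several norms the order of growth is known. This paper is about the leading constant.

A \emph{general linear sketch} of dimension $k$ is a random linear map $S:\R^{n\times d}\to\R^k$, drawn without looking at the input, together with an estimator $f$. We assume throughout that $n\ge d$. The sketch is an \emph{$\alpha$-approximation} to a norm $\|\cdot\|$ with failure probability $\delta$ if, for every $A$,
\[
\Pr_S\big[\,\|A\|\le f(S(A),S)\le\alpha\|A\|\,\big]\ge 1-\delta .
\]
After rescaling $f$, a $(1\pm\epsilon)$-approximation is the case $\alpha=(1+\epsilon)/(1-\epsilon)$. Most sketches in use have the form $A\mapsto HA$ or $A\mapsto HAH'$. A lower bound in this model must also handle all other linear maps, and all estimators.

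For the operator norm $\|A\|_{op}=\sigma_1(A)$, the standard upper bound comes from an \emph{oblivious subspace embedding}. A scaled Gaussian matrix $H$ with $(1+o(1))d/\epsilon^2$ rows preserves all singular values of $A$ to within $1\pm\epsilon$, which gives $k=(1+o(1))d^2/\epsilon^2$. Nelson and Nguyen \cite{NN14} proved that this number of rows is optimal for subspace embeddings, up to a constant factor. For large $\alpha$, Andoni and Nguyen \cite{AN13} achieve $k=O(d^2/\alpha^4)$.

Lower bounds for general linear sketches were given by Li, Nguyen and Woodruff \cite{LNW14} and by Regev \cite[Section 6.2]{W14}, and the optimal orders are due to Li and Woodruff \cite{LW16}. Their main theorem concerns a Gaussian matrix $G$ and Gaussian vectors $u_i,v_i$. It says that no sketch can tell $G$ from $G+\sum_{i\le r}s_iu_iv_i^T$ when
\begin{equation}\label{eq:old}
k\le c/\|s\|_2^4
\end{equation}
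for a small absolute constant $c$. From it they deduce $k=\Omega(d^2/\epsilon^2)$ for $n\ge d/\epsilon^2$, and $k=\Omega(d^2/\alpha^4)$ for $\alpha$ bounded away from $1$, both at constant failure probability. They also deduce an $\Omega(n^2/r^2)$ bound for the Ky Fan $r$-norm $\sigma_1+\dots+\sigma_r$ of an $n\times n$ matrix when $r\le 0.0789\sqrt n$. The loss of $r^2$ comes from the $\ell_2$ norm in \eqref{eq:old}.

Subsequent work has mostly treated other models and other norms. Kacham and Woodruff \cite{KW23} study adaptive measurements of a spiked Gaussian matrix. Gribelyuk et al.\ \cite{GLWYZ25} transfer bounds of \cite{LW16}, including the Ky Fan bound, to integer sketches. Yang \cite{Y26} proves that the Schatten $p$-norm needs $n^2/(\log n)^{O(1)}$ measurements for every fixed finite $p$ that is not an even integer. Sharp constants are known for sketched least squares and low-rank approximation \cite{EW26}, where the sketch is a matrix product. We know of no such result for estimating the operator norm with general linear sketches.

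\subsection{Our Contributions}

Our main result (Corollary~\ref{cor:main}) is that the sketching dimension of the operator norm of a tall matrix is
\begin{equation}\label{eq:main}
k=(1+o(1))\,\frac{d^2}{(\alpha^2-1)^2}\qquad\text{as }d\to\infty .
\end{equation}
Here tall means $n\gg d/\min\{\alpha-1,1\}^2$. At constant failure probability, \eqref{eq:main} holds for all $1<\alpha\le d^{o(1)}$, and $\alpha$ may tend to $1$ at any rate. If the failure probability tends to $0$ slowly, it holds for all $\alpha=o(\sqrt d)$, and for $\alpha\gg d^{1/4}$ it then holds for square matrices too. For a $(1\pm\epsilon)$-approximation, \eqref{eq:main} is a fraction $(1-\epsilon)^4/16$ of the cost of a Gaussian subspace embedding.

The lower bound rests on a sharp form of the theorem of Li and Woodruff. We add the same random low-rank matrix $N$, which we call a mask, to both of their distributions. The mask is too weak to affect the gap in norm. Theorem~\ref{thm:lower} shows that $G+N$ and $G+N+\sum_i s_iu_iv_i^T$ have sketches at total variation distance $o(1)$ whenever
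\begin{equation}\label{eq:new}
k\le (1-\eta)/\|s\|_\infty^4,
\end{equation}
for any fixed $\eta>0$, provided that $r=d^{o(1)}$ and $k/n\ge d^{\Omega(1)}$. This improves both the norm and the constant in \eqref{eq:old}. The constant $1$ is best possible, since a larger one would contradict our upper bound. For a sketch that reads a submatrix, \eqref{eq:new} is the threshold of Baik, Ben Arous and P\'ech\'e \cite{BBP05,BGN12}. The theorem says that no other choice of measurements does better. Some change to the noise is necessary. Without the mask the spikes raise the variance of each entry by $\|s\|_2^2$, and even one spike below the threshold can be detected with constant advantage \cite{OMH13}.

For the upper bound we keep the Gaussian sketch $HA$, with $m$ rows, and change the estimator. The value $\|HA\|_{op}$ locates $\|A\|_{op}$ only within a factor of about $1+\sqrt{d/m}$. Using all the singular values of $HA$, we locate the \emph{square} $\|A\|_{op}^2$ within that factor (Theorem~\ref{thm:upper}). The same guarantee holds simultaneously for the top $\Omega(d)$ singular values.

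We also obtain three further bounds.
\begin{itemize}
\item For $r\le d^{1-\Omega(1)}$ and all $n\ge d$, a $(1+\epsilon)$-approximation to the Ky Fan $r$-norm has sketching dimension $\Theta(\min\{nd,d^2/\epsilon^2\})$. For bounded $\alpha$ and $r=d^{o(1)}$, formula \eqref{eq:main} holds for this norm as well.
\item With failure probability $\delta$ and $n$ large enough, the sketching dimension of the operator norm is $\Theta\big(d(d+\alpha^2\log(1/\delta))/(\alpha^2-1)^2\big)$ for all $1<\alpha\le\sqrt d$.
\item A $(1+\epsilon)$-approximation to the operator norm of an $n\times n$ matrix needs $(1-O(\sqrt\epsilon)-o(1))n^2$ measurements, so almost no compression is possible.
\end{itemize}

The lower bound has two steps. By polynomial extrapolation in the spike strength, the law of the sketch with one strong spike is close to a \emph{signed} combination of the laws with one weak spike. One extra weak spike cannot be seen, because the mask already contains a random number of them. The first step builds on the truncated second moment calculation of \cite{LW16}. It is a form of moment matching, a standard method in statistics (see, e.g., \cite{WY16}) that Yang \cite{Y26} applied to sketching through a Fisher information argument with polylogarithmic losses.

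Our estimator inverts the empirical Stieltjes transform near the edge of the spectrum. This idea comes from random matrix theory \cite{EK07,M08}. The closest work is that of D\"ornemann and Lopes \cite{DL25}, who use nearly the same statistic to estimate the phase transition threshold of a covariance matrix, assuming that $d/m$ tends to a positive constant and that the population spectrum converges. We need a worst-case guarantee over all spectra that remains sharp as $d/m\to0$, and we prove one directly.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation.}
We write $\G(n,d)$ for the law of an $n\times d$ matrix with independent $N(0,1)$ entries, $\gamma$ for $N(0,I_k)$, and $*$ for convolution. Logarithms are natural. For an approximation factor $\alpha>1$ we put
\begin{equation}\label{eq:betarho}
\beta=\alpha^2-1,\qquad \rho=\min\{\alpha-1,1\},\qquad\text{so that}\qquad \max\{\rho,\alpha^2\rho/2\}\le\beta\le2\alpha^2\rho .
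\end{equation}
In asymptotic statements $d\to\infty$, and any parameter not declared fixed may depend on $d$.

\subsection*{Singular values and matrix norms.}
The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The Ky Fan $r$-norm is $\|A\|_{F_r}=\sum_{j\le r}\sigma_j(A)$, and $r=1$ gives the operator norm. Let $k_r(n,d,\alpha,\delta)$ be the least dimension of an $\alpha$-approximation to $\|\cdot\|_{F_r}$ on $\R^{n\times d}$ with failure probability $\delta$. It is at most $nd$ and is nonincreasing in $\alpha$ and $\delta$. Padding with zeros shows that it is nondecreasing in $n$ and $d$.

\begin{proposition}[{see \cite{V12}}]\label{prop:gauss}
Let $t\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then $\Pr[F(g)>\E F(g)+t]\le e^{-t^2/(2\ell^2)}$.
\item If $W\sim\G(l,j)$, then with probability at least $1-2e^{-t^2/2}$, all unit vectors $x$ satisfy $\big|\|Wx\|_2-\sqrt l\big|\le\sqrt j+t$.
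\end{enumerate}
\end{proposition}

\subsection*{Distance between probability measures.}
For a finite signed measure $\mu$, let $\|\mu\|$ be half the total mass of $|\mu|$. The total variation distance between probability measures is $d_{TV}(P,Q)=\|P-Q\|$. Convolution with a probability measure does not increase $\|\cdot\|$. The two error probabilities of a test between $P$ and $Q$ have minimum possible sum $1-d_{TV}(P,Q)$, and Le Cam's inequality \cite[Lemma 2.3]{T09} states that
\begin{equation}\label{eq:lecam}
1-d_{TV}(P,Q)\ge\frac12\Big(\int\sqrt{dP\,dQ}\Big)^2 .
\end{equation}

\begin{proposition}[{see \cite{IS03}}]\label{prop:ingster}
If $x\sim\mu$ and $x'\sim\mu'$ are independent bounded random vectors in $\R^k$, then
\[
\int\frac{d(\gamma*\mu)}{d\gamma}\,\frac{d(\gamma*\mu')}{d\gamma}\,d\gamma=\E e^{\langle x,x'\rangle}.
\]
\end{proposition}

\begin{proposition}[Chatterjee and Meckes \cite{CM08}]\label{prop:haar}
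Let $U$ be a Haar orthogonal $d\times d$ matrix, let $S:\R^{d\times d}\to\R^k$ have orthonormal rows, and let $g\sim\gamma$. Then $|\E F(S(\sqrt d\,U))-\E F(g)|\le Ck/d$ for every $1$-Lipschitz $F$, where $C$ is an absolute constant.
\end{proposition}

\section{Sketching Lower Bound}\label{sec:lower}

Fix a map $S:\R^{n\times d}\to\R^k$ whose rows, viewed as matrices $L^1,\dots,L^k$, are orthonormal in the Frobenius inner product. Let $u\sim N(0,I_n)$ and $v\sim N(0,I_d)$ be independent, and let $z=S(uv^T)$, so that $z_i=u^TL^iv$ and $\E\|z\|_2^2=k$. Fix $\eta\in(0,1]$ and put
\[
\kappa=(1+\eta)\sqrt k,\qquad \tilde z=z\cdot\mathbf 1\{\|z\|_2\le\kappa\}.
\]
For $t\ge0$, let $\mu_t$ and $\tilde\mu_t$ be the laws of $\sqrt t\,z$ and $\sqrt t\,\tilde z$. Let $F_t$ be the density of $\gamma*\tilde\mu_t$ with respect to $\gamma$. We need three lemmas. The first shows that the truncation costs little.

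\begin{lemma}\label{lem:tail}
$\Pr[\|z\|_2>\kappa]\le3e^{-\eta^2k/(32n)}$.
\end{lemma}
\begin{proof}
Let $w(x)=(\sum_i\|L^ix\|_2^2)^{1/2}$. By Bessel's inequality,
\[
w(x)^2=\sum_{a=1}^n\sum_{i=1}^k\langle L^i,e_ax^T\rangle^2\le n\|x\|_2^2 ,
\]
so the seminorm $w$ is $\sqrt n$-Lipschitz. Also $\E w(v)\le\sqrt k$. By Proposition~\ref{prop:gauss}(a), we have $w(v)\le(1+\eta/2)\sqrt k$ and $\|v\|_2\le2\sqrt d$ except with probability $e^{-\eta^2k/(8n)}+e^{-d/2}$. Fix such a $v$. As a function of $u$, the norm $\|z\|_2$ is $2\sqrt d$-Lipschitz and has mean at most $w(v)$. Hence it exceeds $\kappa$ with probability at most $e^{-\eta^2k/(32d)}$. The claim follows from $k/n\le d\le n$.
\end{proof}

\begin{lemma}\label{lem:l2}
For finitely many reals $c_a$ and $t_a\ge0$,
\[
\int\Big(\sum_ac_aF_{t_a}\Big)^2d\gamma\le\sum_{j\ge0}\kappa^{2j}\Big(\sum_ac_at_a^j\Big)^2 .
\]
\end{lemma}
\begin{proof}
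Let primes denote independent copies. Since $\tilde z$ is bounded and symmetric, Proposition~\ref{prop:ingster} gives
\[
\int F_{t_a}F_{t_b}\,d\gamma=\sum_{j\ge0}m_j(t_at_b)^j,\qquad m_j=\frac{\E\langle\tilde z,\tilde z'\rangle^{2j}}{(2j)!}.
\]
The left side of the claim is therefore $\sum_jm_j(\sum_ac_at_a^j)^2$, and it suffices to show that $m_j\le\kappa^{2j}$.

Condition on $\tilde z$ and let $Q=\sum_i\tilde z_iL^i$. Then $\|Q\|_F\le\kappa$ and $|\langle\tilde z,\tilde z'\rangle|\le|\langle\tilde z,z'\rangle|=|(u')^TQv'|$. The variable $\|Qv'\|_2^2$ is $\|Q\|_F^2$ times a convex combination of squared standard Gaussians. By Jensen's inequality,
\[
\E\big((u')^TQv'\big)^{2j}=(2j-1)!!\,\E\|Qv'\|_2^{2j}\le\big((2j-1)!!\big)^2\|Q\|_F^{2j}\le(2j)!\,\kappa^{2j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $T>0$ satisfy $\theta:=\kappa T<1$. Let $\tau\in(0,1/2]$, let $J\ge1$ be an integer, and put $t_a=a\tau T/J$ for $1\le a\le J$. For every $t\in[0,T]$ there are reals $c_1,\dots,c_J$ with
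\[
\sum_ac_a=1,\qquad\sum_a|c_a|\le\Big(\frac{2e}{\tau}\Big)^J,\qquad\sum_{j\ge0}\kappa^j\Big|t^j-\sum_ac_at_a^j\Big|\le\frac{\theta^J}{1-\theta}.
\]
\end{lemma}
\begin{proof}
Take the Lagrange coefficients $c_a=\prod_{b\ne a}(t-t_b)/(t_a-t_b)$. They sum to $1$, and
\[
\sum_a|c_a|\le\sum_{a=1}^J\frac{(J/\tau)^{J-1}}{(a-1)!\,(J-a)!}=\Big(\frac2\tau\Big)^{J-1}\frac{J^J}{J!}\le\Big(\frac{2e}\tau\Big)^J .
\]
The number $\Delta_j=t^j-\sum_ac_at_a^j$ is the error at $t$ in interpolating $x^j$. The $J$-th derivative of $x^j$ is nonnegative on $[0,T]$. So by the Lagrange remainder formula, every nonzero $\Delta_j$ has the sign of $\prod_a(t-t_a)$. Hence $\sum_j\kappa^j|\Delta_j|=|\sum_j\kappa^j\Delta_j|$, which is the absolute error at $t$ in interpolating $1/(1-\kappa x)$.

Let $P$ be the interpolant of this function. The polynomial $1-(1-\kappa x)P(x)$ has degree at most $J$, vanishes at each $t_a$, and equals $1$ at $1/\kappa$. These conditions determine it, and we get
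\[
\sum_{j\ge0}\kappa^j|\Delta_j|=\frac1{1-\kappa t}\prod_{a=1}^J\frac{\kappa|t-t_a|}{1-\kappa t_a}.
\]
If $t\ge t_a$, the $a$-th factor is at most $\kappa t\le\theta$. If $t<t_a$, it is at most $2\kappa t_a\le\theta$.
\end{proof}

We now define the hard distributions. Given a nonzero $s\in\R^r$, put $T=\|s\|_\infty^2$, and let $\tau$, $J$ and $t_a$ be as in Lemma~\ref{lem:extrap}. Let $M\ge1$ be an integer and let $M_1,\dots,M_J$ be uniform on $\{1,\dots,M\}$. The \emph{mask} is
\[
N=\sum_{a=1}^J\sqrt{t_a}\sum_{i=1}^{M_a}x_{a,i}\,y_{a,i}^T .
\]
Let $\D_1$ be the law of $G+N$ and $\D_2$ the law of $G+N+\sum_{i=1}^rs_iu_iv_i^T$. Here $G\sim\G(n,d)$, the vectors $x_{a,i},u_i$ are $N(0,I_n)$, the vectors $y_{a,i},v_i$ are $N(0,I_d)$, and all random objects are independent. Neither distribution depends on $S$. Write $\LL_1$ and $\LL_2$ for their images under $S$.

\begin{theorem}\label{thm:lower}
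If $\theta=(1+\eta)\sqrt k\,\|s\|_\infty^2<1$, then
\[
d_{TV}(\LL_1,\LL_2)\le r\left[\frac{\theta^J}{1-\theta}+\Big(\frac{2e}{\tau}\Big)^J\Big(\frac1M+6e^{-\eta^2k/(32n)}\Big)\right].
\]
\end{theorem}
\begin{proof}
Let $\nu$ be the law of $S(N)$. Then $\LL_1=\gamma*\nu$ and $\LL_2=\gamma*\nu*\mu_{s_1^2}*\dots*\mu_{s_r^2}$. Add the spikes one at a time. Since convolution contracts, it suffices to bound $\|\gamma*\nu*\mu_t-\gamma*\nu\|$ by the expression in brackets for each $t\in[0,T]$.

Take the coefficients $c_a$ of Lemma~\ref{lem:extrap}. They sum to $1$, so
\[
\gamma*\nu*\mu_t-\gamma*\nu=\nu*\gamma*\Big(\mu_t-\sum_ac_a\mu_{t_a}\Big)+\sum_ac_a\,\gamma*(\nu*\mu_{t_a}-\nu).
\]
The measure $\nu*\mu_{t_a}$ is the law of $S(N)$ with $M_a$ replaced by $M_a+1$. These two counts are at total variation distance $1/M$. Thus the second term has norm at most $\sum_a|c_a|/M$.

In the first term, drop $\nu$ and replace each $\mu$ by $\tilde\mu$. By Lemma~\ref{lem:tail}, the replacement costs at most
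\[
\Big(1+\sum_a|c_a|\Big)\Pr[\|z\|_2>\kappa]\le6e^{-\eta^2k/(32n)}\sum_a|c_a| .
\]
By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:l2} and~\ref{lem:extrap}, what remains is
\[
\frac12\int\Big|F_t-\sum_ac_aF_{t_a}\Big|\,d\gamma\le\bigg(\sum_{j\ge0}\kappa^{2j}\Big(t^j-\sum_ac_at_a^j\Big)^2\bigg)^{1/2}\le\frac{\theta^J}{1-\theta}.
\]
Add the three bounds and use $\sum_a|c_a|\le(2e/\tau)^J$.
\end{proof}

To obtain sketching lower bounds we use the usual averaging argument. Call two distributions \emph{$(\alpha,\zeta)$-separated} if there is an $x$ such that $\|A\|_{F_r}\le x$ under the first and $\|A\|_{F_r}>\alpha x$ under the second, each with probability at least $1-\zeta$. Suppose this holds and $k_r(n,d,\alpha,\delta)\le k\le nd$. Comparing the estimate with $\alpha x$ gives a test whose two errors sum to at most $2(\delta+\zeta)$ on average over $S$, and hence for some fixed $S$. Extend the row space of this $S$ to dimension $k$ and choose an orthonormal basis. We obtain a map with $k$ orthonormal rows for which the laws of the two sketches satisfy
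\begin{equation}\label{eq:yao}
1-d_{TV}(\LL_1,\LL_2)\le2(\delta+\zeta).
\end{equation}

\begin{lemma}\label{lem:gap}
Let $s_1^2=\dots=s_r^2=T=(1+\eta)\beta/d$ and $\tau=\eta/(288\alpha^2)$. Suppose that $JM\le d$, $r\le\eta^2d/256$ and $n\ge10^4d/(\eta\rho)^2$. Then $\D_1$ and $\D_2$ are $(\alpha,4e^{-\eta^2d/512})$-separated. The same is true if the mask is omitted.
\end{lemma}
\begin{proof}
Condition on the counts $M_a$ and on the vectors $y_{a,i}$ and $v_i$. The rows of $A$ are then independent $N(0,\Sigma)$, where $\Sigma=I+\sum_{a,i}t_ay_{a,i}y_{a,i}^T$ under $\D_1$, and $\Sigma$ has the further term $T\sum_iv_iv_i^T$ under $\D_2$. So $A=G'\Sigma^{1/2}$ with $G'\sim\G(n,d)$.

By Proposition~\ref{prop:gauss}(b), each of the following fails with probability at most $2e^{-\eta^2d/512}$:
\begin{itemize}
\item all singular values of $G'$ lie in $(1\pm\eta\rho/50)\sqrt n$;
\item the matrix with columns $y_{a,i}$ has operator norm at most $3\sqrt d$;
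\item the matrix with columns $v_i$ has least singular value at least $(1-\eta/8)\sqrt d$.
\end{itemize}
On these events, \eqref{eq:betarho} gives
\begin{align*}
\sigma_1(\Sigma)&\le1+9\tau Td\le1+\eta\rho/8&&\text{under }\D_1,\\
\sigma_r(\Sigma)&\ge1+(1+\eta/2)\beta\ge\alpha^2(1+\eta\rho/4)&&\text{under }\D_2,
\end{align*}
and $\sigma_j(A)\in(1\pm\eta\rho/50)\sqrt{n\sigma_j(\Sigma)}$ for all $j$. Each distribution uses only two of the three events. The lemma follows because $(1-w/50)\sqrt{1+w/4}>(1+w/50)\sqrt{1+w/8}$ for $w=\eta\rho\in(0,1]$.
\end{proof}

\begin{corollary}[Sharp lower bound]\label{cor:sharp}
Suppose that $n\rho^2/d\to\infty$ and $\log(2r)\log(2\alpha)=o(\log d)$. Then $k_r(n,d,\alpha,1/3)\ge(1-o(1))d^2/\beta^2$.
\end{corollary}
\begin{proof}
Fix $\eta\in(0,1]$. By monotonicity we may lower $n$ to $\lceil10^4d/(\eta\rho)^2\rceil$. Take $s$ and $\tau$ from Lemma~\ref{lem:gap}, and set
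\[
k=\Big\lfloor\frac{d^2}{(1+\eta)^6\beta^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log d}{4\log(2e/\tau)}\Big\rfloor,\qquad M=\lfloor\sqrt d\rfloor .
\]
Then $k\le nd$, $\theta\le1/(1+\eta)$ and $(2e/\tau)^J\le d^{1/4}$. The hypothesis implies that $r$ and $\alpha$ are $d^{o(1)}$ and that $J/\log(2r)\to\infty$. By \eqref{eq:betarho}, $k/n=\Omega_\eta(d/\alpha^4)=d^{1-o(1)}$. Theorem~\ref{thm:lower} now gives $d_{TV}(\LL_1,\LL_2)=o(1)$ uniformly in $S$. By Lemma~\ref{lem:gap} and \eqref{eq:yao}, $k_r(n,d,\alpha,1/3)>k$ for large $d$. Finally, $\eta$ was arbitrary.
\end{proof}

When the failure probability tends to $0$, no mask is needed for the operator norm, and $\alpha$ may be polynomially large.

\begin{corollary}[Large approximation factors]\label{cor:large}
Let $\alpha=o(\sqrt d)$ and $\delta\to0$. If $n\rho^2/d\to\infty$, or if $\alpha/d^{1/4}\to\infty$, then $k_1(n,d,\alpha,\delta)\ge(1-o(1))d^2/\beta^2$.
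\end{corollary}
\begin{proof}
Fix $\eta$, take $k$ and $T$ as in the last proof, let $r=1$, and omit the mask. Note that $k\to\infty$. Put $p=1-(1+\eta)^{-2}$. Markov's inequality gives $\Pr[\|z\|_2>\kappa]\le1-p$, and Lemma~\ref{lem:l2} gives $\int F_T^2\,d\gamma\le1/(1-\theta^2)\le1/p$. So every measurable set $E$ satisfies
\[
(\gamma*\mu_T)(E)\le1-p+\sqrt{\gamma(E)/p}.
\]
Thus either $\gamma(E)\ge p^3/4$ or $(\gamma*\mu_T)(E^c)\ge p/2$, and therefore
\begin{equation}\label{eq:overlap}
1-d_{TV}(\gamma,\gamma*\mu_T)\ge p^3/4 .
\end{equation}
The case $n\rho^2/d\to\infty$ follows from Lemma~\ref{lem:gap} and \eqref{eq:yao}.

If $\alpha/d^{1/4}\to\infty$, we may take $n=d$, and $\xi:=\sqrt{k/d}\to0$. Replace $G$ by $G'=\sqrt{(1-\xi^2)d}\,U+\xi G$, where $U$ is an independent Haar orthogonal matrix. With probability $1-o(1)$ we have $\|G'\|_{op}\le(1+o(1))\sqrt d$ and, by the triangle inequality,
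\[
\|G'+\sqrt T\,uv^T\|_{op}\ge(1-o(1))\sqrt{1+\eta}\,\alpha\sqrt d .
\]
So the two distributions are $(\alpha,o(1))$-separated. For $g\sim\gamma$ and any measurable $E$, the function $x\mapsto\Pr[\sqrt{1-\xi^2}\,x+\xi g\in E]$ is $(1/\xi)$-Lipschitz. By Proposition~\ref{prop:haar}, the law of $S(G')$ is within $Ck/(d\xi)=C\xi$ of $\gamma$ in total variation. Hence \eqref{eq:overlap} holds up to $o(1)$ for the new distributions, and \eqref{eq:yao} applies again.
\end{proof}

\begin{corollary}[Ky Fan norms]\label{cor:kyfan}
Fix $a\in(0,1)$. For $n\ge d$, $r\le d^{1-a}$ and $\epsilon\in(0,1]$,
\[
k_r(n,d,1+\epsilon,1/3)=\Omega_a\big(\min\{nd,\,d^2/\epsilon^2\}\big).
\]
\end{corollary}
\begin{proof}
After increasing $\epsilon$ to $\sqrt{d/n}$ if necessary, we have $n\ge d/\epsilon^2$. Replace $d$ by $\lfloor d/10^4\rfloor$ and $a$ by $a/2$, and lower $n$, so that $n=\lceil10^4d/\epsilon^2\rceil$. Take $\eta=1$ and the $s$ and $\tau$ of Lemma~\ref{lem:gap}. Here $\rho=\epsilon$, $\beta\le3\epsilon$ and $\tau\ge1/1152$. Set
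\[
J=\Big\lfloor\frac{a\log d}{4\log(2e/\tau)}\Big\rfloor,\qquad M=\lfloor d^{1-a/2}\rfloor,\qquad k=\lfloor c_ad^2/\beta^2\rfloor .
\]
Then $\theta\le4\sqrt{c_a}$. Since $J=\Omega(a\log d)$, a small enough constant $c_a>0$ gives $\theta\le1/2$ and $\theta^J\le1/d$. Also $k/n=\Omega_a(d)$. Theorem~\ref{thm:lower} bounds the distance by $d^{1-a}\big(2/d+O(d^{3a/4-1})\big)=o(1)$. Apply Lemma~\ref{lem:gap} and \eqref{eq:yao}.
\end{proof}

\begin{corollary}[Square matrices]\label{cor:square}
For fixed $\alpha>1$, we have $k_1(d,d,\alpha,1/3)\ge(1-o(1))\big(\alpha-\sqrt{\alpha^2-1}\big)^4d^2$.
\end{corollary}
\begin{proof}
Fix $\eta\in(0,1]$ and $x>\alpha+\sqrt{\alpha^2-1}$, so that $x+1/x>2\alpha$. Take $r=1$ and $T=x^2/d$. In probability, $\|G\|_{op}/\sqrt d\to2$ and, since $x>1$, $\|G+\sqrt T\,uv^T\|_{op}/\sqrt d\to x+1/x$ \cite[Section 3.1]{BGN12}. Choose $J$ and $M$ as in Corollary~\ref{cor:sharp}. By Proposition~\ref{prop:gauss}(b), $\|N\|_{op}\le9x\sqrt{\tau d}$ with probability $1-o(1)$. So $\D_1$ and $\D_2$ are $(\alpha,o(1))$-separated for a small enough fixed $\tau$. For $k=\lfloor(1+\eta)^{-4}d^2/x^4\rfloor$ we have $\theta\le1/(1+\eta)$, and Theorem~\ref{thm:lower} gives distance $o(1)$. Apply \eqref{eq:yao}, then let $\eta\to0$ and $x\to\alpha+\sqrt{\alpha^2-1}$.
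\end{proof}

For very small failure probabilities a simpler hard instance takes over.

\begin{proposition}[Failure probability]\label{prop:delta}
If $\delta\le1/24$ and $n\ge\max\{d,\log(1/\delta)\}/\rho^2$, then $k_1(n,d,\alpha,\delta)=\Omega(\alpha^2d\log(1/\delta)/\beta^2)$.
\end{proposition}
\begin{proof}
Define $b$ by $1+b=\alpha^2e^{10\rho}$. Then $b=O(\beta)$ by \eqref{eq:betarho}. We compare $G$ with $G+\sqrt b\,ue_j^T$, where $j$ is uniform on $\{1,\dots,d\}$. With probability at least $1-2\delta$,
\[
\|G\|_{op}\le\sqrt n+\sqrt d+\sqrt{2\log(1/\delta)}\le(1+3\rho)\sqrt n .
\]
The Chernoff bound gives $\Pr[\chi_n^2\le ne^{-x}]\le e^{-n(x-1+e^{-x})/2}\le e^{-nx^2/16}$ for $0\le x\le4$. Take $x=4\rho$. With probability at least $1-\delta$, the $j$-th column of the second matrix has norm at least $\sqrt{(1+b)n}\,e^{-2\rho}>\alpha(1+3\rho)\sqrt n$. So the two distributions are $(\alpha,2\delta)$-separated.

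Given $j$, the sketch of the second matrix has law $P_j=N(0,I_k+bB_j)$, where $B_j$ is the covariance of $S(ue_j^T)$. Since $\sum_jB_j=I_k$, the eigenvalues $x_i$ of $bB_j$ lie in $[0,b]$. Hence
\[
\Big(\int\sqrt{d\gamma\,dP_j}\Big)^2=\prod_i\Big(1+\frac{x_i^2}{4(1+x_i)}\Big)^{-1/2}\ge\exp\Big(-\frac{b^2\tr B_j}{8(1+b)}\Big).
\]
Let $k=k_1(n,d,\alpha,\delta)$. By \eqref{eq:yao}, convexity of $d_{TV}$, \eqref{eq:lecam} and Jensen's inequality,
\[
6\delta\ge\frac12\exp\Big(-\frac{b^2k}{8(1+b)d}\Big).
\]
The claim follows because $b^2/(1+b)=O(\beta^2/\alpha^2)$.
\end{proof}

\section{Sketching Upper Bound}\label{sec:upper}

The auxiliary parameters of this section are unrelated to those of Section~\ref{sec:lower}. Our sketch is $HA$ with $H\sim\G(m,n)$. Write $b=\sqrt{d/m}$ and $\lambda_i=\sigma_i(A)^2$. By rotational invariance,
\[
K:=\frac1mHA(HA)^T=\frac1m\sum_{i=1}^d\lambda_ig_ig_i^T
\]
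with independent $g_i\sim N(0,I_m)$. Let $0<\tau\le\min\{1,1/b\}$. For $x>0$, $y\ge0$ and a positive semidefinite $m\times m$ matrix $X$, define
\[
\phi_x(y)=\frac1{(1+\tau b)x-\min\{x,y\}},\qquad h_x(X)=\frac1m\tr\phi_x(X).
\]
Our estimate of $\lambda_j$ is
\[
\hat\lambda_j=1/h_x(K)\quad\text{at }x=\sigma_j(K),
\]
with $\hat\lambda_j=0$ if $\sigma_j(K)=0$. For example, $\hat\lambda_1$ is the harmonic mean of the distances from $(1+\tau b)\|K\|_{op}$ to the eigenvalues of $K$.

The function $\phi_x(y)$ is nonincreasing in $x$, nondecreasing in $y$, and lies in $(0,1/(\tau bx)]$. If $X\succeq X'\succeq0$ and $X-X'$ has rank at most $j$, then eigenvalue interlacing gives
\begin{equation}\label{eq:rank}
0\le h_x(X)-h_x(X')\le\frac{j}{m\tau bx}=\frac{jb}{\tau dx}.
\end{equation}
Put $c_0=\tau^4/256$. For $j\le c_0d$, the right side of \eqref{eq:rank} is at most $\tau b/x$.

We shall evaluate $h_x$ at a random point, so we need concentration that is uniform in $x$.

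\begin{lemma}\label{lem:uniform}
Let $X\succeq0$ be a fixed $m\times m$ matrix of rank at most $d$, let $1\le j\le c_0d$, and let $W\sim\G(m,j)$. With probability at least $1-2(d+1)e^{-c_0d/2}$, we have $W^TW\succeq(m/2)I_j$ and
\[
\Big\|\frac1mW^T\phi_x(X)W-h_x(X)I_j\Big\|_{op}\le\frac{\tau b}{x}\qquad\text{for all }x>0.
\]
\end{lemma}
\begin{proof}
We may assume that $X$ is diagonal with nonincreasing entries. Let $\Pi_l$ project onto the first $l$ coordinates, and let $E_l=W^T\Pi_lW-lI_j$. Put $w=2\sqrt{c_0d}=\tau^2\sqrt d/8$. By Proposition~\ref{prop:gauss}(b), with the stated probability $\|E_l\|_{op}\le2w\sqrt l+w^2$ for $l=m$ and for all $l\le\min\{d,m\}$. Using $d=mb^2$ and $\tau b\le1$, we get
\[
\|E_m\|_{op}\le\tau bm/2,\qquad\|E_l\|_{op}\le\tau^2d/2\quad(l\le\min\{d,m\}).
\]
The first bound implies $W^TW\succeq(m/2)I_j$. Since $\phi_x$ is nondecreasing, for each $x$ we can write
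\[
\phi_x(X)=\phi_x(0)I+\sum_{l\le\min\{d,m\}}a_l\Pi_l,\qquad\phi_x(0)\le\frac1x,\quad a_l\ge0,\quad\sum_la_l\le\frac1{\tau bx}.
\]
The matrix in the claim equals $(\phi_x(0)E_m+\sum_la_lE_l)/m$. Its norm is at most $\tau b/(2x)+\tau d/(2mbx)=\tau b/x$.
\end{proof}

The next lemma is a finite-sample upper bound matching the known formula for the edge of a sample covariance spectrum (see \cite{EK07}). Its proof is a standard Gaussian comparison.

\begin{lemma}\label{lem:edge}
For finitely many $\lambda_i\in[0,1]$, independent $g_i\sim N(0,I_m)$, and any $\theta>1$,
\[
\E\Big\|\frac1m\sum_i\lambda_ig_ig_i^T\Big\|_{op}^{1/2}\le\sqrt{\Psi(\theta)},\qquad\text{where }\Psi(\theta)=\theta\Big(1+\frac1m\sum_i\frac{\lambda_i}{\theta-\lambda_i}\Big).
\]
\end{lemma}
\begin{proof}
Let $G$ have columns $g_i$, let $\Lambda=\diag(\lambda_i)$, and let $g,g'$ be independent standard Gaussian vectors. For unit vectors $x,y$ and $w=\Lambda^{1/2}x$, put
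\[
X_{w,y}=y^TGw,\qquad Y_{w,y}=\|w\|_2\langle g,y\rangle+\langle g',w\rangle .
\]
Expanding the squares shows that $\E(Y_{w,y}-Y_{w',y'})^2-\E(X_{w,y}-X_{w',y'})^2$ equals
\[
(\|w\|_2-\|w'\|_2)^2+2\big(\|w\|_2\|w'\|_2-\langle w,w'\rangle\big)\big(1-\langle y,y'\rangle\big)\ge0 .
\]
By the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{V18}, $\E\|G\Lambda^{1/2}\|_{op}=\E\sup X_{w,y}\le\E\sup Y_{w,y}$. Two applications of Cauchy--Schwarz give
\begin{align*}
Y_{w,y}&\le\|\Lambda^{1/2}x\|_2\|g\|_2+\|(\theta I-\Lambda)^{1/2}x\|_2\,\|(\theta I-\Lambda)^{-1/2}\Lambda^{1/2}g'\|_2\\
&\le\sqrt\theta\,\Big(\|g\|_2^2+\sum_i\frac{\lambda_i(g_i')^2}{\theta-\lambda_i}\Big)^{1/2}.
\end{align*}
By Jensen's inequality, the last expression has mean at most $\sqrt{m\Psi(\theta)}$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $\eta\in(0,1]$ and $B\ge1$ there is a $c>0$ with the following property. If $m\ge d/B^2$, then one can compute numbers $\tilde\sigma_j\ge 0$ from $HA$ such that, for every $A\in\R^{n\times d}$, with probability at least $1-e^{-cd}$,
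\[
\sigma_j(A)^2\le\tilde\sigma_j^2\le\Big(1+(1+\eta)\sqrt{d/m}\Big)\sigma_j(A)^2\qquad\text{for all }1\le j\le cd.
\]
\end{theorem}
\begin{proof}
Put $D=(1+B)(1+2B)$ and $\tau=\eta^2/(200D^2)$. We show that for each $j\le c_0d$, except with probability $O(d^2)e^{-c_0d/2}$,
\begin{equation}\label{eq:twosided}
\frac{\lambda_j}{1+\eta b}\le\hat\lambda_j\le(1+(1+\eta)b)\lambda_j .
\end{equation}
This implies the theorem. Indeed, take $\tilde\sigma_j^2=(1+\eta b)\hat\lambda_j$, note that $(1+\eta b)(1+(1+\eta)b)\le1+(1+2\eta+2\eta B)b$, and rescale $\eta$. A union bound over $j$ gives the stated probability for large $d$. For bounded $d$ the claim is empty once $c$ is small.

If $\lambda_j=0$, then $\hat\lambda_j=0$. Otherwise we scale so that $\lambda_j=1$. Let $x=\sigma_j(K)$, let $W$ have columns $g_1,\dots,g_j$, and define
\[
K_0=\frac1m\sum_{i\ge j}\lambda_ig_ig_i^T,\qquad K_i=K_0-\frac{\lambda_i}mg_ig_i^T\quad(j\le i\le d).
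\]
We assume that the conclusion of Lemma~\ref{lem:uniform} holds for the independent pair $(K_j,W)$ and for each independent pair $(K_i,g_i)$. Since $K\succeq K_j+WW^T/m$, we have $x\ge1/2$.

\emph{The lower bound in \eqref{eq:twosided}.} Let $R=\phi_x(K_j)$. Then
\[
R^{-1}-WW^T/m\succeq(1+\tau b)xI-K ,
\]
and the right side has at most $j-1$ nonpositive eigenvalues. Hence $R^{1/2}WW^TR^{1/2}/m$ has at most $j-1$ eigenvalues that are at least $1$. So the $j\times j$ matrix $W^TRW/m$ has an eigenvalue below $1$. Lemma~\ref{lem:uniform} and \eqref{eq:rank} give
\[
1/\hat\lambda_j=h_x(K)\le1+2\tau b/x\le1+\eta b.
\]

\emph{The upper bound in \eqref{eq:twosided}.} Let $y=\|K_0\|_{op}$, $z=(1+\tau b)y$ and $h=h_y(K_0)$. The matrix $K-K_0$ is positive semidefinite of rank at most $j-1$. Therefore $y\ge x\ge1/2$ and $h\le h_x(K)=1/\hat\lambda_j$. Put
\[
\theta_1=1+(1+\eta/2)b,\qquad\theta_2=1+(1+\eta)b .
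\]
It suffices to prove that $h\ge1/\theta_2$.

Let $\Psi$ be the function of Lemma~\ref{lem:edge} for $\lambda_j,\dots,\lambda_d$. Both $\Psi(\theta_1)$ and $\Psi(\theta_2)$ lie in $[1,D]$. For $\theta\ge\theta_1$,
\[
\Psi'(\theta)=1-\frac1m\sum_{i\ge j}\frac{\lambda_i^2}{(\theta-\lambda_i)^2}\ge1-\frac{b^2}{(\theta_1-1)^2}\ge\frac\eta2 .
\]
So $\Psi$ increases on $[\theta_1,\infty)$, and
\begin{equation}\label{eq:increase}
\Psi(\theta_2)-\Psi(\theta_1)\ge\eta^2b/4 .
\end{equation}
The variable $\sqrt y$ is an $m^{-1/2}$-Lipschitz function of $(g_i)_{i\ge j}$. By Lemma~\ref{lem:edge} and Proposition~\ref{prop:gauss}(a), $\sqrt y\le\sqrt{\Psi(\theta_1)}+\tau b$ except with probability $e^{-\tau^2d/2}$. On this event,
\begin{equation}\label{eq:zupper}
z\le(1+\tau b)^3\Psi(\theta_1)\le\Psi(\theta_1)+7D\tau b\le8D .
\end{equation}

Next we bound $z$ from below. Since $K_i\preceq K_0\preceq yI$, we have $\phi_y(K_0)=(zI-K_0)^{-1}$ and $\phi_y(K_i)=(zI-K_i)^{-1}$. Let $q_i=g_i^T(zI-K_i)^{-1}g_i/m$. Lemma~\ref{lem:uniform} and \eqref{eq:rank} give $q_i\ge h':=h-4\tau b$. Since $h\ge1/z\ge1/(8D)$, we have $h'\ge(1-32D\tau b)h>0$. Also $\lambda_iq_i<1$, because $zI-K_0\succ0$. By the Sherman--Morrison formula,
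\[
zh=1+\frac1m\tr\big(K_0(zI-K_0)^{-1}\big)=1+\frac1m\sum_{i\ge j}\frac{\lambda_iq_i}{1-\lambda_iq_i}.
\]
Suppose that $h<1/\theta_2$. Then $1/h'>\theta_2$, and replacing each $q_i$ by $h'$ gives $zh\ge h'\Psi(1/h')\ge h'\Psi(\theta_2)$. Hence
\[
z\ge(1-32D\tau b)\Psi(\theta_2)\ge\Psi(\theta_2)-32D^2\tau b .
\]
Together with \eqref{eq:zupper}, this yields $\Psi(\theta_2)-\Psi(\theta_1)\le39D^2\tau b<\eta^2b/4$, contradicting \eqref{eq:increase}.
\end{proof}

For large $\alpha$ we first compress on the right, which gives a two-sided sketch of the kind used in \cite{AN13}.

\begin{corollary}[Sharp upper bound]\label{cor:upper}
For every $\eta>0$ there is a $c>0$ such that, for all $n\ge d$, $\alpha>1$ and $1\le r\le cd/\alpha^2$,
\[
k_r\big(n,d,\alpha,e^{-cd/\alpha^2}\big)\le(1+\eta)\,d^2/\beta^2 .
\]
\end{corollary}
\begin{proof}
It suffices to obtain the factor $1+O(\eta)$ when $B=1/\eta$ is an integer and $B\ge20$. The hypothesis forces $d/\alpha^2\ge1/c$, so we may assume that $d/\alpha^2$ is large in terms of $\eta$. We estimate each of the top $r$ singular values within a factor $\alpha$ and add the estimates.

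If $\alpha^2\le B^4$, apply Theorem~\ref{thm:upper} with $B^4$ in place of $B$ and $m=\lceil(1+\eta)^2d/\beta^2\rceil$. The squared approximation factor is at most $1+\beta=\alpha^2$, and the dimension is $md=(1+O(\eta))d^2/\beta^2$.

If $\alpha^2>B^4$, put
\[
m=\Big\lceil\frac{(1+2\eta)^3}{(1-\eta)^2}\cdot\frac d{B\alpha^2}\Big\rceil,\qquad d'=B^2m\le\frac{2Bd}{\alpha^2}\le\eta^2d .
\]
Let $H'\sim\G(d,d')$ be independent of $H$. Let the columns of $V$ be the top $\lfloor\eta^2d'/4\rfloor$ right singular vectors of $A$. Apply Proposition~\ref{prop:gauss}(b) to $H'$ and to $(H')^TV$. Except with probability $4e^{-\eta^2d'/8}$, we get
\[
(1-\eta)^2d'\,\sigma_j(A)^2\le\sigma_j(AH')^2\le(1+2\eta)^2d\,\sigma_j(A)^2\qquad\text{for all }j\le\eta^2d'/4.
\]
Now apply Theorem~\ref{thm:upper} to the $n\times d'$ matrix $AH'$, and divide the estimates by $(1-\eta)\sqrt{d'}$. The squared approximation factor is at most
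\[
\frac{(1+2\eta)^2d}{(1-\eta)^2d'}\,\big(1+(1+\eta)B\big)=\frac{(1+2\eta)^3}{(1-\eta)^2}\cdot\frac d{Bm}\le\alpha^2 .
\]
The sketch $HAH'$ has dimension $B^2m^2=(1+O(\eta))d^2/\alpha^4$, and $\beta<\alpha^2$. Since $d'\ge d/\alpha^2$, the range of $r$ and the failure probability are as claimed for small $c$.
\end{proof}

Combining the two sections gives the results stated in the introduction. Recall that $\rho=\min\{\alpha-1,1\}$.

\begin{corollary}[Sketching dimension]\label{cor:main}
Let $n\ge d$, $d\to\infty$, $\alpha>1$ and $0<\delta\le1/3$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\alpha^2\log(1/\delta)=o(d)$. Then
\[
k_r(n,d,\alpha,\delta)=(1+o(1))\frac{d^2}{(\alpha^2-1)^2}
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $n\rho^2/d\to\infty$ and $\log(2r)\log(2\alpha)=o(\log d)$;
\item $n\rho^2/d\to\infty$, $r=1$ and $\delta\to0$;
\item $\alpha/d^{1/4}\to\infty$, $r=1$ and $\delta\to0$.
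\end{enumerate}
\item If $a\in(0,1)$ is fixed, $r\le d^{1-a}$ and $\epsilon\in(0,1]$, then $k_r(n,d,1+\epsilon,1/3)=\Theta_a(\min\{nd,d^2/\epsilon^2\})$.
\item If $\alpha\le\sqrt d$ and $n\ge\max\{d,\log(1/\delta)\}/\rho^2$, then
\[
k_1(n,d,\alpha,\delta)=\Theta\left(\frac{d\,(d+\alpha^2\log(1/\delta))}{(\alpha^2-1)^2}\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) and (ii), the lower bounds are Corollaries~\ref{cor:sharp}, \ref{cor:large} and~\ref{cor:kyfan}. The upper bounds follow from Corollary~\ref{cor:upper} and $k_r\le nd$.

In (iii), the bound $\Omega(d^2/\beta^2)$ follows from Corollary~\ref{cor:kyfan} if $\alpha\le2$. If $\alpha>2$, it is the bound $\Omega(d^2/\alpha^4)$ of \cite[Corollary 5]{LW16}, after a median of $O(1)$ copies reduces the failure probability to $1/6$. This term dominates when $\delta>1/24$. For $\delta\le1/24$, Proposition~\ref{prop:delta} supplies the other term.

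For the upper bound in (iii), take $c$ from Corollary~\ref{cor:upper} with $\eta=1$. Decreasing $\alpha$ by a constant factor if necessary, assume that $\alpha^2\le cd/3$. One sketch then fails with probability at most $p=e^{-cd/\alpha^2}\le1/16$. The median of $t$ independent copies fails with probability at most $2^tp^{t/2}\le p^{t/4}$. So $t=O(1+\alpha^2\log(1/\delta)/d)$ copies suffice.
\end{proof}

\section{Conclusion}

We have found the leading constant in the sketching dimension of the operator norm of a tall matrix, and shown that Gaussian sketches attain it once the estimator uses the whole spectrum of the sketch. We have also settled the order of growth for Ky Fan $r$-norms with $r\le d^{1-\Omega(1)}$, and the dependence on the failure probability for the operator norm. Our results do not determine the constant when $n=O(d/\rho^2)$ and $\alpha=O(d^{1/4})$. This includes square matrices at fixed $\alpha$, where Corollaries~\ref{cor:square} and~\ref{cor:upper} differ by a constant factor. The constant also remains open when $\alpha$ is polynomial in $d$ and $\delta$ is fixed, and when $\alpha^2\log(1/\delta)=\Omega(d)$.

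\end{document}
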